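# On Adaptive-Gain Control of Replicator Dynamics in Unknown Population Games at the Least Steady-State Incentive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive-gain controllers can steer the replicator equation of a 2-action matrix game to a consensus. Existing designs need prior information on the game and may settle on an unnecessarily large incentive. We remove both limitations with one controller, which has a single scalar state and measures only the shares of the actions. For any finite number of actions, any continuous payoff function, any pure or mixed target, and any initial state in which all actions are present, the population converges to the target. Moreover, the incentive converges to the least value that can sustain the target, which is zero exactly at Nash equilibria. The result holds for a class of dynamics that includes the replicator, Smith, and best response dynamics. The internal gain diverges when the target is not a Nash equilibrium. We prove that no finite-dimensional, time-invariant, locally Lipschitz controller meets these goals from all its initial states while keeping its state in a compact subset of its domain. For Lipschitz games, we also bound the loss caused by capping the gain.

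## I. Introduction

Population games describe how the shares of competing actions evolve when many individuals respond to payoffs [1]. A planner who prefers a particular collective behavior can subsidize some actions, but seldom knows the payoffs or how individuals react to them. Too small a subsidy fails, while too large a subsidy wastes resources for as long as it is paid.

Zino, Ye, Rizzo, and Calafiore [2] addressed this problem by adding an adaptive gain to one entry of a $2\times2$ payoff matrix. They proved that the replicator equation then reaches a prescribed consensus, with a gain that vanishes in coordination games and converges in dominant-strategy and anti-coordination games. The designer must know the class of the game and, in the first two classes, a bound on its parameters. The journal version [3] admits general adaptation functions and treats mixed targets in dominant-strategy and anti-coordination games, still with two actions. The approach was carried to the logit dynamics in [4].

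For more actions, Morimoto, Kanazawa, and Ushio [5] stabilize rest points of the replicator equation with a permanent subsidy, set above a threshold that depends on the payoffs. A related literature steers no-regret learners in known [6] or unknown [7], [8] finite games. In particular, Zhang, Lin, Chen, and Sandholm [7] attain the optimal time-averaged objective, net of payments, by first learning the game. They use private signals and a known bound on the utilities.

In this paper, we show that no information on the game is needed, and that lacking it costs nothing in the steady state. We subsidize each action in proportion to its shortfall from the target, and adapt the proportionality factor by the law of [2]. For all dynamics satisfying Assumption 1 below, which requires every action to be initially present, we prove that:

1. in every continuous $n$-action game, the state converges to any prescribed target, and the incentive converges to the least steady-state incentive available to a fully informed planner (Theorem 1);
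2. the convergence rate to a non-Nash target is explicit and independent of the game, while quasi-strict Nash equilibria of Lipschitz games are reached with a finite total incentive if the response to small payoff gaps is at least linear (Theorem 2).

Theorem 1 also applies to interacting populations with local controllers and to environmental feedback, two directions proposed in [2]. The price of optimality is an internal gain that may diverge. Theorem 3 shows in what sense this is unavoidable, and Theorem 4 treats a capped gain.

Multiplying a vanishing error by a growing gain is a classical idea of high-gain adaptive and funnel control [9]. The least incentive is the population analogue of the implementation cost of Monderer and Tennenholtz [10]. Our Lyapunov functions are maxima over sets of actions, and are related to the sums of sorted coordinates used for consensus systems in [11].

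## II. Model and Preliminaries

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^n$. For $z\in\mathbb R^n$ and $I\subseteq\mathcal N$, we write $z_I=\sum_{i\in I}z_i$. We set $[s]_+=\max\{s,0\}$. Inequalities between vectors are entrywise.

### A. Population games

The state $x(t)\in\Delta$ lists the shares of the $n$ actions. Action $i$ earns the payoff
$$\pi_i(t)=r_i(t)+g_i(t),$$
where the *nominal reward* $r(t)$ is bounded and measurable, and the *incentive* $g(t)\ge0$ is locally bounded and measurable.

In a *population game*, $r(t)=F(x(t))$ for a continuous $F:\Delta\to\mathbb R^n$. Matrix games have $F(x)=\boldsymbol Ax$, and the setting of [2] is
$$n=2,\qquad \boldsymbol A=\begin{bmatrix}a&b\\c&d\end{bmatrix}.\tag{1}$$
A state $x$ is a *Nash equilibrium* (NE) if every action in use maximizes $F_i(x)$. It is *quasi-strict* if, in addition, no unused action does. Strict NE and fully mixed NE are quasi-strict.

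### B. Evolutionary dynamics

A nonempty proper subset $I$ of $\mathcal N$ *leads by* $\varepsilon>0$ if $\pi_i\ge\pi_j+\varepsilon$ for all $i\in I$ and $j\notin I$. We require only that switching rates are bounded when payoffs are, and that leading sets grow.

**Assumption 1.** The trajectory $x:[0,\infty)\to\Delta$ is locally absolutely continuous, and $x_i(0)>0$ for all $i$. There are functions $\Lambda,\kappa:(0,\infty)\to(0,\infty)$ such that, for almost every $t$,
$$\dot x_i\ge-\Lambda(M)\,x_i\quad\text{for all } i,\text{ whenever }\|\pi\|_\infty\le M,\tag{2}$$
$$\dot x_I\ge\kappa(\varepsilon)\,x_I(1-x_I)\quad\text{whenever } I\text{ leads by }\varepsilon.\tag{3}$$

The planner knows neither $\Lambda$ nor $\kappa$. By (2), all shares remain positive at all times. Since $\sum_i\dot x_i=0$, (2) also gives $|\dot x_i|\le\Lambda(M)$, so $x$ is Lipschitz whenever $\pi$ is bounded.

In each of the following examples, (2) is immediate.

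**Example 1 (Imitation).** Let $\dot x_i=x_i\sum_jx_j\psi(\pi_i-\pi_j)$, where $\psi$ is continuous, odd, and strictly increasing. The choice $\psi(s)=s$ gives the replicator equation
$$\dot x_i=x_i(\pi_i-x^\top\pi).\tag{4}$$
Terms with $i,j\in I$ cancel in $\dot x_I$, so (3) holds with $\kappa=\psi$.

**Example 2 (Pairwise comparison and best response [1]).** Let $\dot x_i=\sum_j\big(x_j\psi(\pi_i-\pi_j)-x_i\psi(\pi_j-\pi_i)\big)$, where $\psi$ is continuous, nondecreasing, zero on $(-\infty,0]$, and positive elsewhere. The Smith dynamics has $\psi(s)=[s]_+$. Nobody leaves a leading set, so $\dot x_I\ge\psi(\varepsilon)(1-x_I)$. Under the best response dynamics $\dot x\in\arg\max_{z\in\Delta}z^\top\pi-x$, a leading set has $\dot x_I=1-x_I$.

**Example 3 (Imitation on a community network [12]).** Let $z_{il}$ be the mass playing $i$ in community $l$. Communities have fixed positive sizes and meet at rates given by a symmetric, nonnegative, irreducible matrix $\boldsymbol W$ with positive diagonal. With $\psi$ as in Example 1, the aggregate shares $x_i=\sum_lz_{il}$ obey
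$$\dot x_i=\sum_j\sum_{l,l'}W_{ll'}z_{il}z_{jl'}\psi(\pi_i-\pi_j).$$
To obtain (3), we bound $\sum_{i\in I,\,j\notin I}\sum_{l,l'}W_{ll'}z_{il}z_{jl'}$ from below. If $I$ holds at most half of every community, the diagonal terms give a positive multiple of $x_I$. If it holds at least half of every community, they give a positive multiple of $1-x_I$. Otherwise, some link joins a community where $I$ holds more than half to one where it does not, and this link contributes at least a positive constant.

## III. Problem Formalization

Fix a target $\bar x\in\Delta$, and define
$$S=\{i:\bar x_i>0\},\qquad\mu=\tfrac12\min_{i\in S}\bar x_i.$$
For $p\in\mathbb R^n$, let
$$g_i^*(p)=\begin{cases}\max_jp_j-p_i,&i\in S,\\0,&i\notin S.\end{cases}\tag{5}$$
The target is a NE exactly when $g^*(F(\bar x))=0$. No planner, however well informed, can sustain the target with less than (5).

**Proposition 1.** Let Assumption 1 hold, and suppose that $x(t)\to\bar x$ and $r(t)\to p$.

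1. If $g(t)\to\bar g$, then $\bar g\ge g^*(p)$.
2. Under (4), $\liminf_{t\to\infty}\frac1t\int_0^tg_i(s)\,ds\ge g_i^*(p)$ for all $i$, even if $g$ does not converge.

*Proof.* Only $i\in S$ needs attention. For 1), let $I$ be the set of maximizers of $p_j+\bar g_j$. Either $I=\mathcal N$, or $I$ eventually leads by a fixed margin and $x_I\to1$ by (3). In both cases $S\subseteq I$, so $p_i+\bar g_i\ge\max_jp_j$.

For 2), let $j$ maximize $p_j$. The function $\ln(x_i/x_j)$ is bounded below, and its derivative is $\pi_i-\pi_j\le g_i+r_i-r_j$. Integrating and dividing by $t$ gives the claim. ∎

We propose the controller
$$g_i=\gamma\,[\bar x_i-x_i]_+,\qquad\dot\gamma=\phi(x)\gamma,\qquad\gamma(0)>0.\tag{6}$$
The *adaptation function* $\phi:\Delta\to[0,\infty)$ is continuous and vanishes exactly at $\bar x$. A convenient choice, with arbitrary $k,h>0$, is
$$\phi(x)=kD(x)^h,\qquad D(x)=\sum_i[\bar x_i-x_i]_+=\tfrac12\|x-\bar x\|_1.\tag{7}$$

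**Lemma 1.** Under (6), the gain $\gamma$ is nondecreasing, and $\gamma$ and $g$ are bounded on bounded time intervals.

*Proof.* We have $\gamma(t)=\gamma(0)\exp\int_0^t\phi(x(s))\,ds$ and $0\le g_i\le\gamma$, and $\phi$ is nonnegative and bounded. ∎

Hence the closed loop has no finite escape time. Our results concern every solution on $[0,\infty)$, so uniqueness is not needed.

**Remark 1.** In a matrix game, (6) can be implemented by adding $g_i/x_i$ to the diagonal entry $A_{ii}$ for $i\in S$. For a consensus target, a single entry is then controlled, as in [2], [3].

For (1) with $\bar x=(0,1)$, the same payoffs result from adding $\gamma$ to the entry $c$. This pairs the first control matrix of [2] with its second adaptation function. It is shown in [3] that a convergent gain on that entry cannot stabilize an unstable consensus. However, an individual receives only the product $\gamma x_1$, which can converge even when $\gamma$ does not.

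**Problem 1.** Design a controller that uses only $\bar x$ and $x(t)$ so that, for every population game and every dynamics satisfying Assumption 1, i) $x(t)\to\bar x$ and ii) $g(t)\to g^*(F(\bar x))$.

## IV. Main Results

### A. Arbitrary Games and Targets

Condition (3) gives information only on leading sets. The first lemma will ensure that the sets we select are separated from their complements by a gap. Define
$$w_0=0,\qquad w_m=n+(n-1)+\dots+(n-m+1).$$

**Lemma 2.** Let $z\in\mathbb R^n$, $\delta>0$, and $R\subseteq\mathcal N$. Suppose that $I$ maximizes $z_I-\delta w_{|I|}$ among all subsets of $R$, and let $m=|I|$. Then
$$z_i\ge(n-m+1)\delta\quad(i\in I),\qquad z_j\le(n-m)\delta\quad(j\in R\setminus I).$$

*Proof.* Compare $I$ with $I\setminus\{i\}$ and with $I\cup\{j\}$. ∎

The second lemma accounts for the slow growth of sets with a small share.

**Lemma 3.** Let $f_\alpha$ be finitely many locally absolutely continuous functions on $[t_0,\infty)$, with $f_\alpha(t)<\bar f_\alpha$ for constants $\bar f_\alpha\in\mathbb R\cup\{+\infty\}$. Let $V=\max_\alpha f_\alpha$. Suppose that there is $\nu>0$ such that, for almost every $t$,
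$$f_\alpha(t)=V(t)>0\quad\Longrightarrow\quad\dot f_\alpha(t)\le-\nu\min\{1,\bar f_\alpha-f_\alpha(t)\}.$$
Then $V(t)\le0$ for all large $t$.

*Proof.* The function $V$ is locally absolutely continuous. For almost every $t$, we have $\dot V=\dot f_\alpha$ for each index attaining the maximum, because $V-f_\alpha$ has a minimum at $t$. Hence $[V]_+$ is nonincreasing.

Suppose that $[V]_+$ never vanishes, so that $V$ decreases to some $V_\infty\ge0$. An index with $\bar f_\alpha\le V_\infty$ never attains the maximum. For every other index, $\bar f_\alpha-V(t)$ is eventually bounded away from zero. Thus $\dot V$ is below a negative constant for almost all large $t$, a contradiction. ∎

We state the main result for an arbitrary reward signal.

**Theorem 1.** Let Assumption 1 hold, let $r$ be bounded, and let $\bar x\in\Delta$. Every solution with the controller (6) has the following properties.

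1. $x(t)\to\bar x$.
2. For every $p\in\mathbb R^n$, with $\eta=\limsup_{t\to\infty}\|r(t)-p\|_\infty$,
$$\limsup_{t\to\infty}g_i(t)\le g_i^*(p)+2n\eta\quad\text{for all } i.\tag{8}$$
In particular, $g$ is bounded.
3. If $r(t)\to p$, then $g(t)\to g^*(p)$.

Consequently, (6) solves Problem 1.

*Proof.* Let
$$y=\bar x-x,\qquad v=\gamma y,\qquad\rho=\dot\gamma/\gamma,\qquad\gamma_\infty=\lim_{t\to\infty}\gamma(t)\in(0,\infty].$$
Then $g_i=[v_i]_+$ and $y_{\mathcal N}=v_{\mathcal N}=0$. Moreover, $v_i\le0$ for $i\notin S$, and $y_I\le1-x_I$ for all $I$. Let $B$ be an upper bound on all differences $r_i(t)-r_j(t)$. The proof has four steps. Statements about derivatives are meant almost everywhere.

*Step 1: a large gain confines the state.* Using only that $\gamma$ is nondecreasing, we show that
$$\limsup_{t\to\infty}y_i(t)\le nB/\gamma_\infty\quad\text{for all } i.\tag{9}$$
Fix $\delta>B/\gamma_\infty$. Choose $\varepsilon>0$ and $t_0$ such that $\gamma(t)\delta\ge B+\varepsilon$ for $t\ge t_0$. For nonempty $I$, define
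$$f_I=y_I-\delta w_{|I|},\qquad\bar f_I=\bar x_I-\delta w_{|I|},$$
so that $\bar f_I-f_I=x_I>0$.

Suppose that $f_I$ is maximal and positive at some $t\ge t_0$, and let $m=|I|$. Then $I\ne\mathcal N$, since $y_{\mathcal N}=0$. The empty set would give the value zero, so Lemma 2 applies. It yields $g_i\ge\gamma(n-m+1)\delta$ for $i\in I$ and $g_j\le\gamma(n-m)\delta$ for $j\notin I$. Hence $I$ leads by $\varepsilon$. Since $1-x_I\ge y_I\ge\delta$, (3) gives
$$\dot f_I=-\dot x_I\le-\kappa(\varepsilon)\delta\,(\bar f_I-f_I).$$
By Lemma 3, all the $f_I$ are eventually nonpositive. For singletons this reads $y_i\le n\delta$, which proves (9).

*Step 2: the state converges.* If $\gamma_\infty=\infty$, then (9) and $y_{\mathcal N}=0$ give $x\to\bar x$.

If $\gamma_\infty<\infty$, then $\int_0^\infty\phi(x)\,dt<\infty$. Moreover, $\pi$ is bounded, so $x$ is Lipschitz and $\phi(x(t))$ is uniformly continuous. A uniformly continuous integrable function tends to zero (Barbalat's lemma). Since $\Delta$ is compact and $\phi$ vanishes only at $\bar x$, we obtain $x\to\bar x$.

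This proves 1). In particular,
$$0\le\rho(t)\to0,\qquad x_i(t)\ge\mu\ \text{ for all } i\in S\text{ and all large } t.\tag{10}$$
The remaining steps use the adaptation law only through (10).

*Step 3: upper bound on the incentive.* Define $q_i=\max_jp_j-p_i\ge0$ and
$$\ell_i=g_i-q_i=\max\{v_i-q_i,\,-q_i\}.$$
Then $\pi_i=\max_jp_j+\ell_i+(r_i-p_i)$. Fix $\delta>2\eta$ and $\varepsilon\in(0,\delta-2\eta)$, and set $\lambda=\kappa(\varepsilon)\mu/2$. For all large $t$, every nonempty proper set $I$ satisfies
$$\min_{i\in I}\ell_i\ge\max_{j\notin I}\ell_j+\delta\quad\Longrightarrow\quad I\text{ leads by }\varepsilon.\tag{11}$$
Furthermore, if $t$ is large and $I$ leads by $\varepsilon$ and meets $S$, then (3), (10), and $v_I\le\gamma(1-x_I)$ give
$$\dot v_I=\rho v_I-\gamma\dot x_I\le\gamma(1-x_I)\big(\rho-\kappa(\varepsilon)\mu\big)\le-\lambda\gamma(1-x_I).\tag{12}$$

For nonempty $I$, now define $f_I=v_I-q_I-\delta w_{|I|}$. Suppose that $f_I$ is maximal and positive at a large time, and let $m=|I|$. Again $I\neq\mathcal N$. Apply Lemma 2 to $v-q$.

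- For $i\in I$, we get $v_i-q_i\ge(n-m+1)\delta$. Thus $\ell_i\ge(n-m+1)\delta$, and $v_i>0$, so $i\in S$.
- For $j\notin I$, both $v_j-q_j$ and $-q_j$ are at most $(n-m)\delta$. Thus $\ell_j\le(n-m)\delta$.

By (11), $I$ leads by $\varepsilon$. Since $\gamma(1-x_I)\ge v_I\ge\delta$, (12) gives $\dot f_I\le-\lambda\delta$. Lemma 3, with $\bar f_I=+\infty$, shows that eventually $v_i\le q_i+n\delta$, and hence $g_i\le q_i+n\delta$, for all $i$. Letting $\delta\downarrow2\eta$, and recalling that $g_i=0$ outside $S$, we obtain (8).

*Step 4: lower bound on the incentive.* Assume $\eta=0$. Let $T=\{i:q_i>0\}$, a proper subset of $\mathcal N$, and let $O=T\setminus S$. Since $g\ge0$, it remains to prove that $\liminf g_i\ge q_i$ for $i\in T\cap S$. We may assume that this set is nonempty.

Fix $\delta>0$ with $(n+1)\delta\le\min_{i\in T}q_i$, and take $\varepsilon,\lambda$ as in Step 3. For each $J\subseteq T\cap S$, including the empty set, define
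$$K=K(J)=\mathcal N\setminus(J\cup O),\qquad f_J=q_J+v_K-\delta(w_{|J|}+1).$$
The set $K$ contains $\mathcal N\setminus T$, so it is nonempty. Since $v_{\mathcal N}=0$,
$$f_J=(q-v)_J-\delta w_{|J|}-v_O-\delta.\tag{13}$$

Suppose that $f_J$ is maximal and positive at a large time, and let $m=|J|$. Then $K\ne\mathcal N$, as otherwise $f_J=-\delta$. By (13), Lemma 2 applies to $q-v$ with $R=T\cap S$. Together with the choice of $\delta$, it gives
$$\ell_i\le-(n-m+1)\delta\quad(i\in J),\qquad\ell_j\ge-(n-m)\delta\quad\big(j\in(T\cap S)\setminus J\big).$$
The first inequality also holds on $O$, where $\ell_i=-q_i$. The second also holds outside $T$, where $\ell_j\ge0$. By (11), $K$ leads by $\varepsilon$. There are two cases.

- If $J\ne S$, then $K$ meets $S$, and (12) gives $\dot f_J\le-\lambda\gamma(1-x_K)$. For nonempty $J$, we have $\gamma(1-x_K)\ge\gamma(0)\mu$. For empty $J$, we have $\gamma(1-x_K)\ge v_K>\delta$. We take $\bar f_J=+\infty$.
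- If $J=S$, then $v_K=-\gamma x_K$. We take $\bar f_S=q_S-\delta(w_{|S|}+1)$, so that $\bar f_S-f_S=\gamma x_K>0$ at all times. Since $\rho v_K\le0$ and $1-x_K\ge\mu$, (3) gives $\dot f_S\le-2\lambda(\bar f_S-f_S)$.

By Lemma 3, all the $f_J$ are eventually nonpositive. Taking $J=\{i\}$ in (13) and using $v_O\le0$, we get $g_i\ge v_i\ge q_i-(n+1)\delta$ for large $t$. Letting $\delta\downarrow0$ proves 3).

Finally, in a population game, 1) and the continuity of $F$ give $r(t)\to F(\bar x)$. Hence 3) applies, and Problem 1 is solved. ∎

In the setting of [2], we have $F(\bar x)=(b,d)$, and Theorem 1 reads as follows.

**Corollary 1.** Consider the replicator equation for any game (1), with $x_1(0)\in(0,1)$. Add $\gamma x_1/(1-x_1)$ to the entry $d$, where $\dot\gamma=kx_1^h\gamma$ and $k,h,\gamma(0)>0$ are arbitrary. Then $x_1(t)\to0$, and the added term converges to $[b-d]_+$.

One controller thus achieves the convergence goals of all three theorems of [2], with no condition linking its parameters to the game.

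The saving can be arbitrarily large. In the prisoner's dilemma $(a,b,c,d)=(1,3,0,2)$, the controller of [2, Theorem 2] gives $\dot x_1=x_1(1-x_1)\big(1-g(1-x_1)\big)$, with a nondecreasing scalar gain $g$. At the last time at which $x_1=x_1(0)$, we must have $g\ge1/(1-x_1(0))$. The limit gain is therefore unbounded as $x_1(0)\to1$, whereas the limit in Corollary 1 is always $1$.

### B. Convergence Rate and Total Incentive

**Theorem 2.** Consider a population game under Assumption 1, with the controller (6)–(7).

1. If $\bar x$ is not a NE, then $\gamma(t)\to\infty$ and
$$\lim_{t\to\infty}(kht)^{1/h}D(x(t))=1.$$
2. Suppose that $\bar x$ is a quasi-strict NE, that $F$ is Lipschitz, and that $\kappa(\varepsilon)\ge\kappa_0\varepsilon$ on $(0,1]$ for some $\kappa_0>0$. Then $\gamma$ has a finite limit. If $h\le1$, then also $\int_0^\infty\|g(t)\|_1\,dt<\infty$.

*Proof.* For 1), Theorem 1 gives $\gamma D=\|g\|_1\to G:=\|g^*(F(\bar x))\|_1>0$. Hence
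$$\frac{d}{dt}\gamma^h=kh(\gamma D)^h\to khG^h.$$
Thus $\gamma\sim G(kht)^{1/h}$, and the claim follows from $D=\|g\|_1/\gamma$.

For 2), we keep the notation of the previous proof, with $p=F(\bar x)$. Then $q_i=0$ on $S$ and $q_j>0$ outside $S$. Let $L$ satisfy
$$\|F(x)-F(x')\|_\infty\le L\|x-x'\|_1.\tag{14}$$
Suppose, for a contradiction, that $\gamma\to\infty$. Define $V=\max_{I\ne\emptyset}y_I/w_{|I|}$, so that $0\le V\le1$ and $D\le w_nV$.

At a time when $V>0$, let $I$ attain this maximum. Then $I\ne\mathcal N$, and $I$ also maximizes $y_I-Vw_{|I|}$ among all subsets. Lemma 2, with $\delta=V$, gives $I\subseteq S$ and $g_i-g_j\ge\gamma V$ for $i\in I$ and $j\notin I$. For large $t$, it follows that
$$\pi_i-\pi_j\ge q_j+(\gamma-4Lw_n)V\ge q_j+V.$$

If $I\ne S$, then $I$ leads by $V$, and both $x_I$ and $1-x_I$ are at least $\mu$. Hence $\dot x_I\ge\kappa_0\mu^2V$. If $I=S$, then $I$ leads by $\sigma=\min_{j\notin S}q_j>0$, and $1-x_I=y_I\ge V$. Hence $\dot x_I\ge\kappa(\sigma)\mu V$.

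As in Lemma 3, $\dot V=-\dot x_I/w_{|I|}$ almost everywhere. Therefore $V$, and with it $D$, decays exponentially. Then $\int_0^\infty D^h\,dt<\infty$ and $\gamma$ is bounded, a contradiction.

Thus $\gamma_\infty<\infty$, which is equivalent to $\int_0^\infty D^h\,dt<\infty$. For $h\le1$, we conclude using $\|g\|_1=\gamma D\le\gamma_\infty D^h$. ∎

The condition on $\kappa$ holds for the replicator, Smith, and best response dynamics. Statement 2) covers the unstable mixed NE of a coordination game, which the controllers of [2], [3] cannot reach from all interior states with a vanishing gain [3, Lemma 2].

**Remark 2.** Consider (4). If some best reply $j$ to $\bar x$ lies outside $S$, as in the prisoner's dilemma, then no solution of Problem 1 converges exponentially. Indeed, $g\to g^*$ gives $\frac d{dt}\ln(x_j/x_i)\to0$ for $i\in S$. Also, quasi-strictness cannot be dropped from statement 2). For $F\equiv0$, reaching consensus on action $i$ requires $\ln(x_i/x_j)\to\infty$ for $j\neq i$, and hence $\int_0^\infty g_i\,dt=\infty$.

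### C. Interacting Populations and Environmental Feedback

Consider finitely many populations with states $x^1,\dots,x^m$, each with its own actions, dynamics, and target $\bar x^l$. Their rewards are $r^l=F^l(x^1,\dots,x^m,e)$, with $F^l$ continuous. The environment $e(t)$ is a measurable signal with values in a compact set, and may depend on the populations in any way.

**Corollary 2.** Suppose that each population satisfies Assumption 1 and runs its own controller (6), measuring only its own state. Then $x^l(t)\to\bar x^l$ for all $l$, and all incentives are bounded. If $e(t)\to\bar e$, then the incentive of population $l$ converges to its least value (5), evaluated at $p=F^l(\bar x^1,\dots,\bar x^m,\bar e)$.

*Proof.* Each $r^l$ is bounded, so statements 1) and 2) of Theorem 1 apply to each population separately. If $e$ converges, then so does each $r^l$, and statement 3) applies. ∎

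### D. Bounded Internal Gains

The divergence of $\gamma$ in Theorem 2 reflects a general obstruction, already present for two actions. Write $x$ for the share of action 1, with target $x=0$, and consider
$$\dot x=x(1-x)\big(r_1-r_2-u(x,\xi)\big),\qquad\dot\xi=\theta(x,\xi).\tag{15}$$
Here $u$ is the net incentive for action 2, and the controller state $\xi$ ranges over an open subset $\Xi$ of a Euclidean space. Both $u$ and $\theta$ are locally Lipschitz on $[0,1]\times\Xi$ and do not depend on the game.

**Theorem 3.** Suppose that, in the prisoner's dilemma with $r_1-r_2\equiv1$, some solution of (15) with $x(0)\in(0,1)$ has $x\to0$ and $u\to\bar u$, while $\xi$ stays in a compact subset of $\Xi$. Then, for all large $\beta$, the coordination game $a=d=\beta$, $b=c=0$ has a solution with $x(0)\in(0,1)$ along which $u\to\bar u\ge1$, although its least incentive is zero.

*Proof.* If $\bar u<1$, then eventually $\dot x>0$, which is impossible. So $\bar u\ge1$. The $\omega$-limit set of the given solution has the form $\{0\}\times Z$. The set $Z$ is nonempty, compact, and invariant in both time directions for $\dot\xi=\theta(0,\xi)$, and $u(0,\cdot)=\bar u$ on $Z$.

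Choose $\sigma\in(0,1/4]$ such that the compact set
$$U=\{(x,\xi):0\le x\le\sigma,\ \operatorname{dist}(\xi,Z)\le\sigma\}$$
lies in $[0,1]\times\Xi$. Let $C$ be the closed subset of $U$ where $\operatorname{dist}(\xi,Z)\le x$. Let $L_0>0$ be a Lipschitz constant of $\theta$ on $U$. In the coordination game, $r_1-r_2=\beta(2x-1)\le-\beta/2$ on $U$. Hence, for each large $\beta$, there is $M$ such that
$$-Mx\le\dot x\le-2L_0x\quad\text{on } U.$$

Fix $\xi^0\in Z$ and an integer $m>1/\sigma$. Follow the solutions from $(1/m,\xi^0)$ and from $(0,\xi^0)$ backward in time. The second remains in $\{0\}\times Z$. Let $s$ be the distance between their $\xi$-components, and let primes denote derivatives in reversed time. While the first solution is in $U$,
$$(s-x)'\le L_0(x+s)-2L_0x=L_0(s-x).$$
Initially $s<x$, so this inequality persists. The first solution therefore stays in $C$ until it reaches a point $(\sigma,\xi_m)$. This takes a finite time, of at least $M^{-1}\ln(m\sigma)$.

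Let $\xi_\infty$ be a limit point of the $\xi_m$. By continuous dependence on initial conditions, the forward solution from $(\sigma,\xi_\infty)$ stays in $C$ forever. Along it, $x\to0$ and $\operatorname{dist}(\xi,Z)\to0$, so $u\to\bar u$. ∎

The controllers of [2], [3] have the form (15), with $\xi\in(0,\infty)$ the gain and $u$ linear in $\xi$. If such a controller succeeds in the prisoner's dilemma with a convergent gain, then the limit gain is positive and Theorem 3 applies. Hence no single controller in that class solves both problems of [2] for all games and all initial conditions.

A diverging gain amplifies measurement errors, so in practice one may cap it by using
$$\dot\gamma=\phi(x)\gamma\,(1-\gamma/\Gamma),\qquad0<\gamma(0)\le\Gamma.\tag{16}$$
Returning to $n$ actions, we show that the resulting loss is $O(1/\Gamma)$.

**Theorem 4.** Consider a population game satisfying (14), under Assumption 1, and let $B=\max_{x,i,j}\big(F_i(x)-F_j(x)\big)$. If the adaptation law in (6) is replaced by (16), then
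$$\limsup_{t\to\infty}\|x(t)-\bar x\|_1\le\frac{2n^2B}{\Gamma}.$$
If moreover $\Gamma>nB/\mu$, then
$$\limsup_{t\to\infty}g_i(t)\le g_i^*(F(\bar x))+\frac{4n^3LB}{\Gamma}\quad\text{for all } i.$$

*Proof.* The gain is nondecreasing, with limit $\gamma_\infty\le\Gamma$. If $\gamma_\infty<\Gamma$, then $\phi(x(t))$ is integrable, and $x\to\bar x$ as in Step 2 of Theorem 1. If $\gamma_\infty=\Gamma$, then (9) applies.

In both cases, $0\le\rho\to0$ and $\limsup y_i\le nB/\Gamma$ for all $i$. The first claim follows from $\|x-\bar x\|_1=2\sum_i[y_i]_+$. When $\Gamma>nB/\mu$, (10) holds as well. Step 3 then gives (8) with $p=F(\bar x)$ and $\eta\le2n^2LB/\Gamma$. ∎

## V. Conclusion

We have shown that a subsidy proportional to the shortfall of each action, scaled by one adaptive gain, steers a population to any target in any continuous game, provided that the dynamics satisfies Assumption 1. The controller knows neither the game nor the revision protocol, yet its steady-state incentive is the least that a fully informed planner could use.

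Three questions remain. First, our optimality statement concerns the steady state, and we have not minimized the transient cost. Second, Assumption 1 does not cover the logit dynamics of [4] or, in general, excess payoff dynamics. Third, we assume exact measurements. For finite populations or noisy data, the cap $\Gamma$ should balance the error in Theorem 4 against the amplification of noise.
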